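# Eight samples per regime: a sharp duration threshold for causal discovery with non-Gaussian or heteroscedastic noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from a multi-regime time series usually fits one model per regime, so the regimes must be long or must recur. We ask how short they can be when neither holds. The boundaries are unknown, the number of regimes may be proportional to the length of the series, and every mechanism and noise law may be replaced arbitrarily at every boundary. The task is to decide whether a given graph explains all regimes, or fails by an average margin $\delta$. For instantaneous heteroscedastic models we find the exact threshold. If each regime lasts eight steps, one trajectory of length polynomial in $1/\delta$ suffices, in any fixed dimension. If regimes last seven steps, no polynomial length suffices, even with known boundaries. For additive noise of unknown law, the threshold is six. With time-lagged effects, regimes of length $O(\log(1/\delta))$ suffice, whereas testing a regime on its own needs length $\Omega(1/\delta)$. The positive results extend to regimes with different graphs.

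## 1 Introduction

Neural, financial and climate recordings often pass through regimes with different causal mechanisms. Rahmani and Frossard [1] model each regime by a location-scale structural equation model with unknown noise, and assume that it lasts at least $\zeta$ steps. They prove identifiability for a finite, linearly independent family of regimes. Their method, FANTOM, is run with $\zeta=900$ on synthetic data. They name very short regimes as a limitation and leave finite-sample guarantees open.

It is not clear whether long regimes are required by the problem or only by the methods. A regime of ten observations that never returns reveals almost nothing about its regression functions, its noise laws or its endpoints. Pooling does not solve this, since a mixture of location-scale models is in general not a location-scale model.

We show that the graphs can be learned without learning any regime. Our contributions are the following.

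- **A constant duration suffices.** Without lags, $\zeta=8$ allows any graph to be tested with polynomial sample complexity, and $\zeta=6$ does so for additive noise. These durations do not depend on the dimension, the number of regimes or the accuracy. For a list of $M$ graphs, $8M$ and $6M$ suffice.
- **Eight and six are optimal.** With one step fewer, the sample complexity exceeds every polynomial. The lower bound holds with known boundaries, so hiding the boundaries does not move the threshold.
- **Lags cost at most a logarithm.** For the temporal model of [1], under a uniform mixing condition, $\zeta=O(\log(1/\delta))$ suffices at margin $\delta$.

**Related work.** For a *single regime*, identifiability of additive and location-scale models rests on differential equations satisfied by the density [2, 3, 4]. We use the first-order transport equation, which Xi et al. [5] also use. These methods estimate the density, its score or the mechanisms from many samples of one law.

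For *multiple regimes*, FANTOM and its predecessor CASTOR [6] have finitely many regimes. So do the identifiable Markov switching models with Gaussian [7] or exponential-family noise [8], which allow fast switching because the regimes recur. Other approaches restrict how mechanisms change: independently [9, 10], sparsely [11], or only through the noise [12]. The closest is the causal de Finetti theory of Guo et al. [10], where two samples per environment suffice if the mechanisms are drawn independently of one another. We assume no law for the changes.

*Few samples from many distributions* is the setting of the incidental parameter problem, and our approach resembles functional differencing [13]. General mixtures of $K$ laws need groups of $2K-1$ samples [14], which is unbounded here. Canonne et al. [15] test conditional independence with a quartic statistic that needs four samples per conditioning value. Garg et al. [16] test the average of heterogeneous distributions from two samples of each. Our treatment of boundaries extends the lag extrapolation used to estimate a variance under frequent mean changes [17]. Our lower bound uses the classical method of moment-matching priors [18]; the new step is to show that matching priors exist.

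## 2 Problem formulation

**Notation.** We observe $x_1,\dots,x_T\in\mathbb R^d$. The history is $h_t=(x_{t-L},\dots,x_{t-1})$; it is empty if $L=0$, and $h_1$ is arbitrary. A *kernel* is a conditional density $p(x\mid h)$, and $p^S$ is its marginal on a nonempty set $S$ of coordinates of $x$. Given the past, $x_t$ has density $p_t(\cdot\mid h_t)$. The sequence $(p_t)$ is unknown and deterministic. A random sequence independent of the noises is handled by conditioning.

**Definition 2.1 (Explaining graph).** A temporal graph $\mathcal G$ assigns to each node $i$ a set $\mathbf{Pa}^i$ of lagged and instantaneous parents, with no instantaneous cycle. It *explains* $p$ if $p$ is the kernel of
$$x^i=f^i(\mathbf{Pa}^i)+g^i(\mathbf{Pa}^i)\,\epsilon^i,\qquad i=1,\dots,d,\tag{1}$$
for some $C^1$ functions $f^i$ and $g^i>0$, and noises with $C^1$ densities, independent of each other and of the history. This is the *heteroscedastic* model. The *additive* model has $g^i=1$. We treat both at once by setting
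$$\kappa=4\ \text{(heteroscedastic)},\qquad\kappa=3\ \text{(additive)}.$$

**Assumption 2.2 ($\zeta$-persistence).** The set $\{1,\dots,T\}$ is partitioned into intervals of length at least $\zeta$, called regimes, on each of which $p_t$ is constant.

**Assumption 2.3 (Regularity).** Fix $B,R\ge1$. Each $p_t^S$ is positive and $C^2$ in $(x^S,h)$, with derivatives of orders $0,1,2$ bounded by $B$. If $L\ge1$, then also $p_t(x\mid h)\ge1/B$ for all $x\in[-R,R]^d$ and all $h$.

For example, Eq. (1) satisfies Assumption 2.3 for some $B$ if $f^i,g^i,1/g^i$ are uniformly bounded together with two derivatives, and the noise densities lie in a compact set of positive Schwartz functions.

**Definition 2.4 (Cover).** A list $\mathfrak G$ of $M$ graphs *covers* the series if every $p_t$ is explained by some member of $\mathfrak G$.

The goal is to decide which lists cover the series. Constants $c,C>0$ depend only on $d,L,M,B,R$ unless stated otherwise.

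## 3 Determinant based approach for short regimes

### 3.1 Margin of a graph

Fix a topological order for each graph $\mathcal G$. For a node $i$, write $y=x^i$, and let $w$ collect the history and the variables preceding $i$. Let $r(w,y)=p^S(x^S\mid h)$, where $S$ consists of $i$ and its predecessors. To a coordinate $w_k$ attach the list of functions
$$(\partial_kr,\ r,\ \partial_yr,\ y\,\partial_yr),$$
cut to its first $\kappa$ entries if $w_k$ is a parent of $i$, and to its first two otherwise. Let $D_{ik}(p)$ be the determinant of the square matrix whose columns are these functions, evaluated at $(w,y_1),(w,y_2),\dots$. Define
$$\Delta_{\mathcal G}(p)=\sum_{i,k}\int D_{ik}(p)^2,\qquad \Delta_{\mathfrak G}(p)=\prod_{\mathcal G\in\mathfrak G}\Delta_{\mathcal G}(p),\qquad \bar\Delta_{\mathfrak G}=\frac1T\sum_{t=1}^T\Delta_{\mathfrak G}(p_t),$$
where every variable is integrated over $[-R,R]$.

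**Proposition 3.1.** *Let $p$ have positive $C^2$ marginals. Then $\mathcal G$ explains $p$ if and only if every $D_{ik}(p)$ vanishes identically. Hence some member of $\mathfrak G$ explains $p$ if and only if $\Delta_{\mathfrak G}(p)=0$ for all $R$.*

The margin is a weighted squared residual. Up to a factorial, the integral of $D_{ik}^2$ over the $y_j$ is the squared $L^2$ distance from $\partial_kr$ to the span of the other columns, times their Gram determinant. We study the testing problem
$$H_0:\ \mathfrak G\text{ covers the series},\qquad H_1:\ \bar\Delta_{\mathfrak G}\ge\delta.\tag{2}$$
Under $H_1$ the regimes need not follow Eq. (1) for any graph.

### 3.2 One observation per column

A determinant is linear in each column, so each column can be estimated from its own observation. For a function $\phi(h,x)$, define marginals $\phi^S$ as for kernels, and let $\|\phi\|$ be the largest of their $C^1$ norms on the cube of radius $R$.

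Expanding the product over $\mathfrak G$ gives
$$\Delta_{\mathfrak G}(p)=\sum_W\int W(p,\dots,p)^2 .$$
Here $W$ ranges over products of $M$ determinants, one from each graph and each in its own variables. We give $W$ one argument per column, in the order listed: the $j$-th column of $W(\phi_1,\dots,\phi_s)$ is computed from $\phi_j$. Thus $W$ is multilinear, $s\le\kappa M$, and on the cube
$$|W(\phi_1,\dots,\phi_s)|\le C\prod_j\|\phi_j\|.\tag{3}$$

Put $n=d(L+1)$, and fix a smooth compactly supported density $K$ on $\mathbb R^n$. For $t>L$ and a bandwidth $b\le1$, let $\phi_t$ be the density of $(h_t,x_t)$, and let
$$\hat\phi_t=b^{-n}K\big((\cdot-(h_t,x_t))/b\big).$$
The marginals of $\phi_t$ have bounded $C^2$ norms (see Appendix C.3 for $L\ge1$). Therefore
$$\|\phi_t\|\le C,\qquad\|\hat\phi_t\|\le Cb^{-n-1},\qquad\|\mathbb E\hat\phi_t-\phi_t\|\le Cb.\tag{4}$$

### 3.3 Removing the unknown boundaries

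When regimes have length eight, most windows of eight observations straddle a boundary. Their contribution can be cancelled. For a function $Q$ of $m$ arguments, define
$$\mathcal JQ(a_0,\dots,a_m)=m\,Q(a_0,\dots,a_{m-1})-\sum_{j=1}^{m-1}Q(a_0,\dots,a_{j-1},a_{j+1},\dots,a_m).$$

**Proposition 3.2.** *If $(p_t)$ is $\zeta$-persistent and $2\le m\le\zeta$, then*
$$\Big|\sum_{t=1}^{T-m}\mathcal JQ(p_t,\dots,p_{t+m})-\sum_{t=1}^TQ(p_t,\dots,p_t)\Big|\le C_m\sup|Q|,$$
*where the supremum is over tuples of kernels of the series and $C_m$ depends only on $m$.*

**Statistic without lags.** For each $W$ put $m=2s$ and
$$Q_W(a_1,\dots,a_m)=\int W(a_1,\dots,a_s)\,W(a_{s+1},\dots,a_m).$$
The statistic is
$$\hat\Delta=\sum_W\frac1T\sum_{t=1}^{T-m}\mathcal JQ_W(\hat\phi_t,\dots,\hat\phi_{t+m}).$$

**Statistic with lags.** With lags, the law of the history relaxes after each boundary, and the cancellation fails. We use two devices instead. We duplicate $W$, so that one copy avoids the boundary. We then interleave two copies of the result, so that most straddling windows contribute a square.

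Let $U=W\otimes W$, a product in separate variables with $2s$ arguments. For integers $\ell\ge L$ and $A\ge2$, set
$$\hat U_t=U(\hat\phi_t,\hat\phi_{t+A\ell},\dots,\hat\phi_{t+(2s-1)A\ell}),\qquad \hat\Gamma=\sum_W\frac1T\sum_{t=L+1}^{T-2sA\ell}\int\hat U_t\,\hat U_{t+\ell}.$$

## 4 Identifiability results

Assumptions 2.2 and 2.3 hold throughout, and $\delta,\alpha\in(0,1)$. The proofs are in Appendix C.

**Theorem 4.1 (A constant duration suffices).** *Let $L=0$ and $\zeta\ge2\kappa M$. If $b=c\delta$ and*
$$T\ge C\,\delta^{-2-4\kappa M(d+1)}\log(2/\alpha),$$
*then $|\hat\Delta-\bar\Delta_{\mathfrak G}|\le\delta/3$ with probability at least $1-\alpha$. In particular, rejecting when $\hat\Delta>\delta/2$ solves problem (2) with both errors at most $\alpha$.*

For one graph the required duration is $2\kappa$, that is, eight or six. No other method can shorten it.

**Theorem 4.2 (One step fewer does not suffice).** *Let $L=0$ and $d=2$, with variables $(x,y)$. Fix any $J>0$. Let $T=m\lceil\delta^{-J}\rceil$, and let the regimes be the known consecutive blocks of length $m$. In each case below, the sum of the two worst-case errors of every test is at least $1-o(1)$ as $\delta\to0$.*

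*(a) $m=2\kappa-1$, and the problem is (2) with $\mathfrak G=\{x\to y\}$.*

*(b) $m=\kappa-1$. One hypothesis is that every regime is explained by $x\to y$ and has $\Delta_{y\to x}\ge\delta$. The other is the same with $x$ and $y$ exchanged.*

The hard regimes converge to the standard Gaussian in the Schwartz topology, so further smoothness or moment bounds do not help.

**Theorem 4.3 (Time-lagged effects).** *Let $L\ge1$. If*
$$\zeta\ge C\log(2/\delta)\qquad\text{and}\qquad T\ge C\delta^{-C}\log(2/\alpha),$$
*then, for suitable $b,\ell,A$, thresholding $\hat\Gamma$ solves problem (2) with both errors at most $\alpha$.*

By comparison, testing a single regime at margin $\delta$ needs $\Omega(1/\delta)$ observations from it, even without lags (Remark C.3).

**Corollary 4.4 (Recovery of the graphs).**

*(i) Suppose that every list of at most $M$ graphs either covers the series or has $\bar\Delta_{\mathfrak G}\ge\delta$. Under the conditions of Theorem 4.1 or 4.3, all covering lists of at most $M$ graphs are recovered with probability at least $1-\alpha$. Suppose also that each regime has a unique minimal explaining graph, and that at most $M$ such graphs occur. Then the inclusion-maximal ones among them are recovered. For $M=1$ this is the common causal graph.*

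*(ii) Let $L=0$. Draw the pairs (kernel, duration) i.i.d. from an arbitrary law, with durations at least $2\kappa M$ and of finite mean. Then one infinite trajectory almost surely determines which lists of at most $M$ graphs explain almost every kernel. No margin is needed.*

## 5 Conclusion

Learning causal graphs across regimes does not require learning the regimes. For instantaneous models, the least duration compatible with polynomial sample complexity is eight under heteroscedastic noise and six under additive noise. It does not depend on how many regimes there are or on whether their boundaries are known. With lagged effects, a logarithmic duration is enough.

## A Limitations

The exponents in Theorems 4.1 and 4.3 are large and not optimized. The results concern graphs, not regime labels, and they do not analyse the EM algorithm of [1].

The alternatives in Theorem 4.2(a) need not follow Eq. (1) in the reverse direction. If one of the two directions is promised to hold, our results place the threshold between $\kappa$ and $2\kappa$. We do not know whether $2\kappa M$ is optimal for $M>1$, or whether the logarithm in Theorem 4.3 is necessary.

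## B Proofs of the propositions

### B.1 Proof of Proposition 3.1

Suppose $\mathcal G$ explains $p$. Then $r(w,y)=a(w)\,q((y-f(w))/g(w))$ with $a>0$, so
$$\partial_kr=\frac{\partial_ka}{a}\,r-\Big(\partial_kf+\frac{y-f}{g}\,\partial_kg\Big)\partial_yr.$$
The bracket vanishes if $w_k$ is not a parent. It does not depend on $y$ in the additive model. In every case the columns of $D_{ik}$ are linearly dependent.

For the converse, we first show that $r,\partial_yr,y\partial_yr$ are linearly independent in $y$, for each $w$. Suppose $a_0r+(a_1+a_2y)\partial_yr=0$.

- If $a_2\ne0$, evaluating at $y=-a_1/a_2$ gives $a_0=0$, so $r$ is constant in $y$.
- If $a_2=0\ne a_1$, then $r$ is a multiple of $e^{-a_0y/a_1}$.

Both cases contradict the integrability of $r>0$. Hence $a_1=a_2=0$, and then $a_0=0$.

Now suppose all determinants vanish. Functions whose evaluation determinant vanishes at all points are linearly dependent. Therefore
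$$\partial_kr=a_{0k}(w)\,r+\big(a_{1k}(w)+a_{2k}(w)\,y\big)\partial_yr .$$
Here $a_{1k}=a_{2k}=0$ for non-parents, and $a_{2k}=0$ in the additive model. The coefficients are $C^1$, by Cramer's rule applied locally at three values of $y$.

Fix $w$, and solve the linear equation
$$Y'(\tau)=-\sum_kw_k\big(a_{1k}(\tau w)+a_{2k}(\tau w)Y(\tau)\big),\qquad Y(0)=y.$$
Then $Y(1)=f(w)+g(w)y$, where $f$ and $g>0$ are $C^1$, and $g=1$ in the additive model. The derivative of $\log r(\tau w,Y(\tau))$ is $\sum_kw_ka_{0k}(\tau w)$, which does not depend on $y$. So $r(w,f(w)+g(w)y)$ is proportional to $r(0,y)$. The conditional law of $x^i$ given $w$ is thus that of $f(w)+g(w)\epsilon^i$, where $\epsilon^i$ has density proportional to $r(0,\cdot)$.

If $w_k$ is not a parent, then $\partial_kr=a_{0k}r$, so this conditional law does not depend on $w_k$. Two of its quantiles determine $f$ and $g$, so these do not depend on $w_k$ either. Multiplying the conditional densities along the order gives Eq. (1).

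The last assertion follows because $\mathfrak G$ is finite and $\Delta_{\mathcal G}$ is nondecreasing in $R$. ∎

### B.2 Proof of Proposition 3.2

Extend the first and last regimes to all of $\mathbb Z$. Call $\tau$ a boundary if $\tau$ and $\tau+1$ lie in different regimes. Take positive gaps $\mathbf k=(k_1,\dots,k_{m-1})$ with sum at most $m$, and put $t_1=t$ and $t_{j+1}=t_j+k_j$.

Boundaries are at least $m$ apart, so at most one lies in $[t_1,t_m)$. If none does, then $Q(p_{t_1},\dots,p_{t_m})=Q(p_t,\dots,p_t)$. If a boundary $\tau$ lies in $[t_j,t_{j+1})$, the difference of these two quantities is
$$\beta_{\tau j}=Q(\underbrace{p_\tau,\dots,p_\tau}_{j},p_{\tau+1},\dots,p_{\tau+1})-Q(p_\tau,\dots,p_\tau).$$
For given $\tau$ and $j$, this happens for exactly $k_j$ values of $t$. Hence
$$F(\mathbf k):=\sum_{t\in\mathbb Z}\big[Q(p_{t_1},\dots,p_{t_m})-Q(p_t,\dots,p_t)\big]=\sum_jk_j\sum_\tau\beta_{\tau j}$$
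is linear in $\mathbf k$. The coefficients in $\mathcal J$ sum to one, so
$$\sum_{t\in\mathbb Z}\big[\mathcal JQ(p_t,\dots,p_{t+m})-Q(p_t,\dots,p_t)\big]=mF(\mathbf 1)-\sum_{j=1}^{m-1}F(\mathbf 1+\mathbf e_j)=0.$$
Passing to the ranges in the statement changes only $O(m)$ terms. ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 4.1

The observations are independent, and $\phi_t=p_t$. Each occurrence of $Q_W$ in $\hat\Delta$ is multilinear in distinct observations. Its expectation is therefore obtained by replacing $\hat\phi_t$ with $\mathbb E\hat\phi_t$. By (3), (4) and Proposition 3.2,
$$|\mathbb E\hat\Delta-\bar\Delta_{\mathfrak G}|\le C(b+1/T).$$
Changing one observation changes $\hat\Delta$ by at most $Cb^{-2\kappa M(d+1)}/T$. By McDiarmid's inequality, with probability at least $1-\alpha$,
$$|\hat\Delta-\mathbb E\hat\Delta|\le Cb^{-2\kappa M(d+1)}\sqrt{\log(2/\alpha)/T}.$$
The stated $b$ and $T$ make each bound at most $\delta/6$. ∎

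### C.2 Proof of Theorem 4.2

We first match moments in a finite-dimensional algebraic model, and then realize the match by densities. Fix an integer $N\ge\kappa$ with $N+1>2\kappa J$. Constants in this subsection may depend on $N$.

Write $z=(x,y)$, and use $\beta,\gamma,\eta$ for nonzero multi-indices in $\mathbb N^2$. Let $\Theta$ be the space of polynomials $\theta(z)=\sum_{1\le|\beta|\le N}\theta_\beta z^\beta$. Let $\Theta_0$ consist of those of degree less than $\kappa$.

Let $\mathcal V$ be the space of polynomials of degree at most $N$ in $z_1,\dots,z_m\in\mathbb R^2$ that are invariant under permutations of the $z_j$. With the power sums $s_\beta=\sum_jz_j^\beta$, define
$$E(\theta)=\Big[\exp\sum_\beta\theta_\beta s_\beta\Big]_{\deg\le N}\in\mathcal V.$$

We use two classical facts.

First, products of power sums, including the empty product, span $\mathcal V$. Indeed, the sum of $z_{j_1}^{\beta_1}\cdots z_{j_k}^{\beta_k}$ over distinct indices equals $s_{\beta_1}\cdots s_{\beta_k}$ minus sums of the same kind with fewer indices.

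Second, put $c_\eta=(|\eta|-1)!/\eta!$. Then $\prod_j(1-\xi\cdot z_j)=\exp(-\sum_\eta c_\eta s_\eta\xi^\eta)$ as formal series in $\xi$. The left side has degree $m$ in $\xi$, which gives the Newton identities
$$[\xi^\gamma]\exp\Big(-\sum_\eta c_\eta s_\eta\xi^\eta\Big)=0\qquad\text{for }|\gamma|>m.\tag{5}$$

**Lemma C.1.** *If $m<2\kappa$, the convex cone generated by $E(\Theta)$ and $-E(\Theta_0)$ is all of $\mathcal V$.*

*Proof.* Otherwise the cone lies in a closed half-space. There is then a nonzero linear form $\lambda$ such that the polynomial $P=\lambda\circ E$ is nonnegative on $\Theta$ and zero on $\Theta_0$.

The derivative $\partial_\eta=\partial/\partial\theta_\eta$ acts on $E$ as multiplication by $s_\eta$ followed by truncation. This remains true for $|\eta|>N$ if we set $\partial_\eta=0$. Since products of power sums span $\mathcal V$, some derivative of $P$ at $0$ is nonzero, so $P\not\equiv0$. By (5),
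$$[\xi^\gamma]\exp\Big(-\sum_\eta c_\eta\xi^\eta\partial_\eta\Big)P=0\qquad\text{for }|\gamma|>m.\tag{6}$$

**Removing the low coordinates.** Call $\theta_\eta$ low if $|\eta|<\kappa$, and high otherwise. Let $P^*$ be the homogeneous part of $P$ of highest degree in the low coordinates. It is a limit of positive rescalings of $P$, so it is nonnegative and vanishes on $\Theta_0$.

In (6), a term containing a low derivative decreases the degree in the low coordinates, while the other terms preserve it. Hence the sum of the other terms annihilates $P^*$.

Freeze the low coordinates at a value for which $P^*$ is not identically zero, and call the result $\bar P$. Viewed as a polynomial on $\Theta$, it is nonzero, nonnegative and independent of the low coordinates. It satisfies (6), and $\bar P(0)=0$.

**A Liouville property.** A nonnegative polynomial $u(a,\tau)$ on $\mathbb R^2$ that satisfies $\partial_\tau u=\frac{\sigma^2}2\partial_a^2u$, with $\sigma>0$, is constant. To see this, let $Z$ be standard normal. The heat equation gives
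$$u(0,0)=\mathbb E\,u(\sigma\sqrt\tau Z,-\tau)\qquad(\tau>0).$$
Give $a$ weight one and $\tau$ weight two. Let $u^*\ge0$ be the part of $u$ of highest weight $k$. If $k>0$, dividing by $\tau^{k/2}$ and letting $\tau\to\infty$ gives $\mathbb E\,u^*(\sigma Z,-1)=0$. Then $u^*(\cdot,-1)=0$, and $u^*=0$ by homogeneity. This is a contradiction.

**Induction.** Order multi-indices by degree and then lexicographically. This order is compatible with addition. We show that $\partial_\beta\bar P=0$ for all $\beta$. This already holds for $|\beta|<\kappa$.

Let $\kappa\le|\beta|\le N$, and assume the claim for all smaller indices. Since $|2\beta|\ge2\kappa>m$, we may take $\gamma=2\beta$ in (6). The only ways of writing $2\beta$ as a sum of indices that are all at least $\beta$ are $2\beta$ itself and $\beta+\beta$. All other terms annihilate $\bar P$, which leaves
$$c_{2\beta}\,\partial_{2\beta}\bar P=\tfrac12c_\beta^2\,\partial_\beta^2\bar P.$$
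This is a heat equation in $(\theta_\beta,\theta_{2\beta})$, where $\theta_{2\beta}$ is a dummy variable if $|2\beta|>N$. The Liouville property, applied with the other coordinates fixed, gives $\partial_\beta\bar P=0$.

Thus $\bar P$ is constant and equals $\bar P(0)=0$, a contradiction. ∎

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. A *curve of type $\theta$* is a family of probability densities
$$p_\varepsilon(z)=\varphi(z)\,H(\varepsilon,\varepsilon z),\qquad|\varepsilon|\text{ small},$$
where $H>0$ is smooth, $H(0,\cdot)=e^\theta$ near the origin, and $\varepsilon\mapsto p_\varepsilon$ is smooth into the Schwartz space. We have $p_0=\varphi$. The derivatives of order at most two of $\varphi$ and of its marginals are bounded by $1/2$. So $p_\varepsilon$ satisfies Assumption 2.3 for small $\varepsilon$.

**Lemma C.2.**

*(i) Every $\theta\in\Theta$ is the type of a curve.*

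*(ii) Let $\theta=a_0(x)+\nu(y)+a_1(x)y+a_2(x)y^2$, with $a_2=0$ in the additive model. Then the curve can be chosen so that $x\to y$ explains every $p_\varepsilon$. This includes every $\theta\in\Theta_0$.*

*(iii) For a curve of type $\theta$, there are $e_\varepsilon\in\mathcal V$ with $e_\varepsilon\to E(\theta)$ and*
$$\big\|p_\varepsilon^{\otimes m}-\varphi^{\otimes m}\,e_\varepsilon(\varepsilon z_1,\dots,\varepsilon z_m)\big\|_{L^1}=O(\varepsilon^{N+1}).$$

*(iv) For a curve of type $\theta$,*
$$\Delta_{x\to y}(p_\varepsilon)=c_R\,\theta_{(1,\kappa-1)}^2\,\varepsilon^{2\kappa}+O(\varepsilon^{2\kappa+1}),\qquad c_R>0.$$

*Proof.* A tilde denotes multiplication by a smooth compactly supported cutoff equal to one near the origin.

(i) Take $p_\varepsilon\propto\varphi(z)\exp\tilde\theta(\varepsilon z)$.

(ii) We may assume $a_0(0)=\nu(0)=0$. Put
$$X=\varepsilon x,\qquad Y=\varepsilon y,\qquad\sigma=\tilde a_1(X)+\tilde a_2(X)Y,\qquad u=y-\varepsilon\sigma.$$
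Let $x$ and $u$ be independent, with densities proportional to $e^{-x^2/2+\tilde a_0(\varepsilon x)}$ and $e^{-u^2/2+\tilde\nu(\varepsilon u)}$. Then
$$y=\frac{u+\varepsilon\tilde a_1(\varepsilon x)}{1-\varepsilon^2\tilde a_2(\varepsilon x)},$$
which has the form (1). Up to normalization, the joint density of $(x,y)$ corresponds to
$$H(\varepsilon,X,Y)=\big(1-\varepsilon^2\tilde a_2(X)\big)\exp\Big(\tilde a_0(X)+Y\sigma-\tfrac12\varepsilon^2\sigma^2+\tilde\nu(Y-\varepsilon^2\sigma)\Big).$$
At $\varepsilon=0$ this equals $e^\theta$ near the origin.

In both constructions, every derivative of the density in $(\varepsilon,z)$ is bounded by a polynomial times $e^{-|z|^2/4}$, uniformly for small $\varepsilon$. This gives smoothness into the Schwartz space. The normalizing constant is smooth in $\varepsilon$ and equals one at $0$, so it can be absorbed into $H$.

(iii) Let $e_\varepsilon(Z_1,\dots,Z_m)$ be the Taylor polynomial at the origin of $\prod_jH(\varepsilon,Z_j)$, of total degree $N$ in $(\varepsilon,Z_1,\dots,Z_m)$. Then $e_0=E(\theta)$. The claim is Taylor's formula for the smooth $L^1$-valued map $\varepsilon\mapsto p_\varepsilon^{\otimes m}$.

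(iv) The graph $x\to y$ has only one determinant. Let $F=\log H$, and divide each row by the value of $p_\varepsilon$. The columns become the first $\kappa$ entries of
$$-x+\varepsilon F_X,\qquad1,\qquad-y+\varepsilon F_Y,\qquad y(-y+\varepsilon F_Y),$$
with $F_X,F_Y$ evaluated at $(\varepsilon,\varepsilon x,\varepsilon y)$. Expand in the last argument, uniformly on the cube.

Up to $O(\varepsilon^3)$, the columns after the first form a basis of the polynomials in $y$ of degree at most $\kappa-2$. This basis converges to $(1,-y)$ or $(1,-y,-y^2)$.

The first column is the sum of a term constant in $y$, terms in $y,\dots,y^{\kappa-2}$ with coefficients $O(\varepsilon^2)$, and
$$\varepsilon^\kappa\theta_{(1,\kappa-1)}\,y^{\kappa-1}+O(\varepsilon^{\kappa+1}).$$
Column operations remove the constant term exactly. They remove the intermediate terms up to $O(\varepsilon^5)$, which is $O(\varepsilon^{\kappa+1})$. The original determinant is therefore
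$$\pm\,\varepsilon^\kappa\theta_{(1,\kappa-1)}\prod_{i<j}(y_j-y_i)\prod_j\varphi(x,y_j)+O(\varepsilon^{\kappa+1}).$$
Square and integrate. ∎

Call a finite family in $\mathcal V$ *balanced* if it spans $\mathcal V$ and satisfies a linear relation with all coefficients positive. A small perturbation of a balanced family is balanced, with coefficients close to the original ones. To see this, choose a basis within the family, keep the other coefficients fixed, and solve for those of the basis.

**Proof of (a).** Let $m=2\kappa-1$. Apply Lemma C.1 to a basis of $\mathcal V$ and its negatives. This gives finite sets $\Theta_+\subset\Theta$ and $\Theta_-\subset\Theta_0$ such that $E(\Theta_+)$ and $-E(\Theta_-)$ generate $\mathcal V$ as a cone. Add $\theta^*=xy^{\kappa-1}$ to $\Theta_+$. The resulting family is balanced, because minus the sum of its members is a nonnegative combination of them.

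Choose curves $p^+_{\theta,\varepsilon}$ for $\theta\in\Theta_+$ by Lemma C.2(i), and curves $p^-_{\theta,\varepsilon}$ for $\theta\in\Theta_-$ by Lemma C.2(ii). Let $e^\pm_{\theta,\varepsilon}$ be the polynomials of Lemma C.2(iii). For small $\varepsilon>0$ there are weights $w^\pm_\theta(\varepsilon)$, with positive limits, such that
$$\sum_{\Theta_+}w^+_\theta(\varepsilon)\,e^+_{\theta,\varepsilon}=\sum_{\Theta_-}w^-_\theta(\varepsilon)\,e^-_{\theta,\varepsilon}.$$
Lemma C.2(iii) then gives
$$\Big\|\sum_{\Theta_+}w^+_\theta\,(p^+_{\theta,\varepsilon})^{\otimes m}-\sum_{\Theta_-}w^-_\theta\,(p^-_{\theta,\varepsilon})^{\otimes m}\Big\|_{L^1}=O(\varepsilon^{N+1}).\tag{7}$$
The two total weights differ by $O(\varepsilon^{N+1})$. So (7) still holds after each set of weights is normalized to sum to one.

Draw the regimes independently from one or the other set of weights. Under the minus prior, $H_0$ always holds. Under the plus prior, the limiting weight of $\theta^*$ is positive. By Lemma C.2(iv) and Chebyshev's inequality, there is $c'>0$ such that $\bar\Delta_{\mathfrak G}\ge c'\varepsilon^{2\kappa}$ with probability tending to one, as $\varepsilon\to0$ and $T\to\infty$.

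Define $\varepsilon$ by $c'\varepsilon^{2\kappa}=\delta$. By (7), the total variation distance between the two laws of the trajectory is
$$O(T\varepsilon^{N+1})=O\big(\delta^{(N+1)/(2\kappa)-J}\big)\longrightarrow0.$$
The worst-case errors of any test therefore sum to at least $1-o(1)$.

**Proof of (b).** Let $m=\kappa-1$. By (5), every power sum is a polynomial in those of degree at most $m$. Differentiating at $\theta=0$ shows that a linear form vanishing on $E(\Theta_0)$ is zero. Choose $\theta_k\in\Theta_0$ such that the $E(\theta_k)$ form a basis of $\mathcal V$.

The vectors $E(\theta_k)$ and $-E(\theta_k)$ form a balanced family. For a small fixed $a>0$, so do the vectors
$$E(\theta_k+a\,x^{\kappa-1}y),\qquad-E(\theta_k+a\,xy^{\kappa-1}).$$
By Lemma C.2(ii), the types in the first group have curves explained by $x\to y$. By symmetry, those in the second group have curves explained by $y\to x$. By Lemma C.2(iv), each curve has margin at least $c'\varepsilon^{2\kappa}$ for the opposite direction. Relation (7) and the total variation bound now follow as in (a). ∎

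**Remark C.3.** The curve of Lemma C.2(i) with type $xy^{\kappa-1}$ satisfies $|p_\varepsilon/\varphi-1|\le C\varepsilon^\kappa(1+|z|^\kappa)$. Its $\chi^2$ divergence from $\varphi$ is thus $O(\varepsilon^{2\kappa})$, which is the order of its margin $\delta$. Distinguishing this single regime from $\varphi$ requires $\Omega(1/\delta)$ observations.

### C.3 Proof of Theorem 4.3

We choose $A,b,\ell$ below, and assume $\zeta\ge4\kappa MA\ell$.

**Step 1: forgetting.** Given $h_{t-L}$, the density of $h_t$ is a product of $L$ kernels. It has $C^2$ norm at most $C$ and is at least $B^{-L}$ on the cube. The density $\mu_t$ of $h_t$ inherits both bounds for $t>L$. Since $\phi_t=\mu_tp_t$, this justifies (4).

The lower bound is Doeblin's condition. Hence there is $\rho<1$, depending only on $d,L,B,R$, such that two copies of the process started from any two histories are within $C\rho^j$ in total variation after $j$ steps. This has two consequences.

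- The kernel $p_t$ has a stationary history density $\pi_t$, which obeys the same bounds as $\mu_t$. If $t$ is at least $\ell$ steps after the start of its regime, then $\|\mu_t-\pi_t\|_{C^1}\le C\rho^\ell$. To see this, compare the two laws in total variation at time $t-L$, and apply the $L$-step density.
- For at most $4\kappa M$ times that are at least $\ell$ apart, the joint law of the pairs $(h_t,x_t)$ is within $C\rho^\ell$ of the product of their laws.

Let $U_t=U(\phi_t,\phi_{t+A\ell},\dots)$ and $\Lambda=b^{-4\kappa M(n+1)}$. By (3) and (4), each term of $\hat\Gamma$ satisfies $|\int\hat U_t\hat U_{t+\ell}|\le C\Lambda$, and
$$\mathbb E\int\hat U_t\hat U_{t+\ell}=\int U_tU_{t+\ell}+O(b+\Lambda\rho^\ell).\tag{8}$$

**Step 2: transients only change positive weights.** Put $\tilde\phi_t=\pi_tp_t$, which is constant on each regime. Let $\tilde U_t=U(\tilde\phi_t,\tilde\phi_{t+A\ell},\dots)$. We claim that, on the cube,
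$$U_t=\Omega_t\tilde U_t+O(\rho^\ell),\qquad c_1\le\Omega_t\le C_1,\tag{9}$$
where $c_1,C_1>0$ do not depend on $A$ or $\ell$.

Consider one determinant, and a column taken at time $\tau$. Let $\omega=\mu_\tau/\pi_\tau$, and let $\tilde r$ be the relevant marginal of $\tilde\phi_\tau$. The function $\omega$ is bounded above and below on the cube. It depends only on $h$, which is the same in all rows.

For a column other than the first, replacing $\tilde\phi_\tau$ by $\phi_\tau$ multiplies it by $\omega$. The first column becomes
$$\omega\,\big(\partial_k\tilde r+(\partial_k\log\omega)\,\tilde r\big).$$
The second column is taken at time $\tau+A\ell$. If that time lies in the same regime as $\tau$, the extra term is a multiple of the second column and does not affect the determinant. Otherwise $\tau$ is at least $\zeta-A\ell\ge\ell$ steps after the start of its regime, so $\partial_k\log\omega=O(\rho^\ell)$. This proves (9).

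The same column operation shows that, for a single regime,
$$W(\tilde\phi_t,\dots,\tilde\phi_t)=\Omega_t'\,W(p_t,\dots,p_t),\qquad c\le\Omega_t'\le C.\tag{10}$$

**Step 3: the null hypothesis.** The times entering $\tilde U_t$ span fewer than $\zeta$ steps, so they cross at most one boundary. One of the two copies of $W$ therefore has all its arguments in one regime. Under $H_0$, that regime is explained by a member of $\mathfrak G$, and $W$ contains a determinant of that graph. By Proposition 3.1 and (10), $\tilde U_t=0$. Hence
$$|\mathbb E\hat\Gamma|\le C(b+\Lambda\rho^\ell)\qquad\text{under }H_0.\tag{11}$$

**Step 4: the alternative.** Extend the first and last regimes to $\mathbb Z$. Call a *run* a maximal interval of values of $t$ on which each of the times $t+jA\ell$, for $0\le j<2s$, stays in one regime. Then $\tilde U_t$ and $u_t=\int\tilde U_t^2$ are constant on each run.

A run ends at $t$ only if some $t+jA\ell$ is a boundary. Since $\zeta\ge2sA\ell$, every run has length at least $A\ell$.

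Let $I_t=\int\Omega_t\Omega_{t+\ell}\tilde U_t\tilde U_{t+\ell}$. If $t$ and $t+\ell$ lie in the same run, then $I_t\ge c_1^2u_t$. Otherwise call $t$ *bad*; in that case
$$I_t\ge-\tfrac12C_1^2(u_t+u_{t+\ell}).$$
A run contains at most $\ell$ bad times, and at most $\ell$ times of the form $t+\ell$ with $t$ bad. A run of length $v$, on which $u_t=u$, thus contributes at least
$$\big(c_1^2(v-\ell)-C_1^2\ell\big)u\ge\tfrac12c_1^2\,v\,u,$$
once we fix $A=\lceil2+2C_1^2/c_1^2\rceil$. The runs at the two ends of the summation range cost at most $C\ell$. Therefore
$$\sum_tI_t\ge\tfrac12c_1^2\sum_tu_t-C\ell.$$

Since $\zeta\ge4sA\ell$, for at least half of the times $t$ in each regime all arguments of $\tilde U_t$ lie in that regime. For these times, (10) gives $u_t\ge c\,(\int W(p_t,\dots,p_t)^2)^2$. Sum over $W$ and $t$, and apply the Cauchy–Schwarz inequality. With (8) and (9), we obtain
$$\mathbb E\hat\Gamma\ge c_2\bar\Delta_{\mathfrak G}^2-C\big(b+\Lambda\rho^\ell+\ell/T\big).\tag{12}$$

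**Step 5: concentration.** Reveal $h_1,x_1,x_2,\dots$ in order, and consider the Doob martingale of $\hat\Gamma$. Revealing $x_j$ does not affect a term that ends before time $j$. At most $C\ell$ terms have a time span containing $j$. For a term that starts at $t>j$, the conditional expectation changes by at most $C\Lambda\rho^{t-j}$, by Step 1.

The increments are therefore bounded by $C\ell\Lambda/T$. By Azuma's inequality, with probability at least $1-\alpha$,
$$|\hat\Gamma-\mathbb E\hat\Gamma|\le C\ell\Lambda\sqrt{\log(2/\alpha)/T}.\tag{13}$$

Take $b=c\delta^2$, then $\ell=\lceil C\log(2/\delta)\rceil$, and then $T\ge C\delta^{-C}\log(2/\alpha)$. The constants can be chosen so that each error term in (11), (12) and (13) is at most $c_2\delta^2/5$. Rejecting when $\hat\Gamma>c_2\delta^2/2$ then has both errors at most $\alpha$. The required duration is $4\kappa MA\ell=O(\log(2/\delta))$. ∎

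### C.4 Proof of Corollary 4.4

(i) The number of lists depends only on $d,L,M$, so a union bound gives the first claim.

If a regime has a unique minimal explaining graph, then its explaining graphs are exactly the acyclic supergraphs of that graph. Let $\mathfrak G^*$ be the set of inclusion-maximal regime graphs. Write $\mathfrak G\preceq\mathfrak G'$ if each member of $\mathfrak G$ is contained in a member of $\mathfrak G'$. A list $\mathfrak G$ covers the series exactly when $\mathfrak G^*\preceq\mathfrak G$.

On lists of pairwise incomparable graphs, $\preceq$ is a partial order. So $\mathfrak G^*$ is the unique least covering list of this kind.

(ii) Fix $\mathfrak G$ and an integer $R$, and let $T$ run over the ends of the regimes. By the strong law of large numbers, $\bar\Delta_{\mathfrak G}$ converges to the duration-weighted mean of $\Delta_{\mathfrak G}(p)$. The same limit holds along all $T$, because the durations have finite mean and $\Delta_{\mathfrak G}$ is bounded.

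Apply Theorem 4.1 conditionally on the regimes, with $\delta=T^{-c}$ for a small $c$ and with $\alpha=T^{-2}$. A truncated final regime causes no difficulty, since the proof of Proposition 3.2 extends it to infinity. By the Borel–Cantelli lemma, $\hat\Delta$ converges almost surely to the same limit.

By Proposition 3.1, these limits vanish for all integers $R$ exactly when almost every kernel is explained by a member of $\mathfrak G$. ∎
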